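# A Sharp Sampling Threshold for Inference on the Global Minimum Variance Portfolio of a Partially Observed Market

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Inference for the global minimum variance portfolio refers to the assets in the data set, although these are usually only a part of the market. We ask when the minimum variance of a whole market of $N$ assets can be estimated with relative error of order $N^{-1/2}$, if each asset is sampled with probability $p$ and then observed for $n+1$ periods. Returns are normal, and the portfolio weights satisfy a fourth-moment diversification bound with a sufficiently large constant. For covariance matrices with condition number at most $\kappa$, the threshold is $p_*=((\kappa-1)/(\kappa+1))^2$. If $p>p_*$ and $N/n$ stays below an explicit positive bound, this rate is attained by an exactly unbiased estimator of the reciprocal variance which has no tuning parameter. If $p<p_*$, every estimator is slower by a power of $N$ in the worst case, even with infinitely many periods. The same estimator attains the rate $N^{-1/2}$ under any latent factor structure, provided that the variances are bounded, the eigenvalues are bounded below, $\lim N/n<1$ and $p$ is sufficiently close to one.

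*Key words:* general asymptotics, minimax lower bound, minimum variance portfolio, phase transition, unbiased estimation, unobserved assets

## 1. Introduction

The variance of the global minimum variance portfolio (MP) measures the risk which cannot be diversified away. Glombek (2014) develops inference for this variance and for the mean, weights and Sharpe ratio of the MP when the numbers of assets and periods are of the same order. He stresses that hypotheses on these parameters depend on the number of assets, and his empirical study uses 233 firms of the S&P 500. This raises the question of what can be said about the market from which the observed assets were taken. Roll (1977) made the same concern a basic objection to tests of portfolio efficiency.

Later work relaxes normality and the restriction on the dimension (Bodnar *et al.* (2018, 2019)). Hong *et al.* (2026) estimate quadratic forms of a well-conditioned precision matrix consistently when the dimension exceeds the sample size. Lu (2026) finds the minimax rate for regression coefficients in that regime; see also Kong & Valiant (2018). In all these papers every coordinate is observed. Ameli *et al.* (2025) extrapolate the spectrum of a matrix from a submatrix, under an asymptotic freeness assumption.

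A degenerate case of our problem is classical. If the assets within a sector have identical returns, and sectors are uncorrelated with unit variance, the reciprocal minimum variance is the number of sectors (Solow & Polasky (1994)). Estimating this number is the unseen species problem (Goodman (1949), Good & Toulmin (1956), Orlitsky *et al.* (2016)). Its minimax rate has a transition at the sampling fraction $1/2$ (Polyanskiy & Wu (2019)). That theory treats each species separately, whereas in a market every asset may hedge every other one.

The present paper locates the transition for general well-conditioned covariance matrices. We assume normal returns and a diversified MP, but neither sparsity nor randomly oriented eigenvectors. There are three main findings.

- If the condition number is at most $\kappa$, the critical sampling fraction for the rate $N^{-1/2}$ is $((\kappa-1)/(\kappa+1))^2$. Above it, a sufficiently large multiple of $N$ periods is enough. Below it, no number of periods is enough, provided that the diversification constant is at least $4\kappa^2$.
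- If only the ratio $L$ of the largest variance to the smallest eigenvalue is bounded, and $\lim N/n<1$, the rate $N^{-1/2}$ survives when a fraction of order $1/L$ of the market is missing. This order cannot be improved.
- For small sampling fractions we give nearly matching bounds on the minimax exponent. Here the covariances of the sampled assets are taken as known, and a stronger diversification condition is imposed.

Section 2 introduces the model and the tools. Section 3 contains the results, section 4 illustrates them and section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Definitions and assumptions

The market consists of the ordinary assets $U=\{1,\ldots,N\}$ and a set $H$ of $q\ge0$ benchmark assets, such as traded factors, which are always observed. The excess returns have mean $\mu$ and positive definite covariance matrix $\Sigma$. Put
$$Q(y,y')=y^t\Sigma^{-1}y',\qquad Q=Q(\mathbf 1,\mathbf 1),\qquad M=(\Sigma^{-1})_{UU}.$$
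Then $M^{-1}$ is the covariance matrix of the ordinary assets given the benchmarks. The parameters of interest are
$$\sigma^2_{\rm MP}=\frac1Q,\qquad w_{\rm MP}=\frac{\Sigma^{-1}\mathbf 1}{Q},\qquad \mu_{\rm MP}=\frac{Q(\mathbf 1,\mu)}{Q},\qquad SR_{\rm MP}=\frac{Q(\mathbf 1,\mu)}{\sqrt Q},$$
and the squared Sharpe ratio $SR^2_{\rm TP}=Q(\mu,\mu)$ of the tangency portfolio.

**Assumptions.**

(1) The returns $R_1,\ldots,R_{n+1}$ are i.i.d. normal. Each ordinary asset belongs to the sample $O\subset U$ with known probability $p\in(0,1)$, independently of the other assets and of the returns. Only the returns of $H\cup O$ are observed.

(2) We have $N,n\to\infty$ and $N/n\to\gamma\in[0,1)$, with $p$ and $q$ fixed.

(3) All eigenvalues of $M^{-1}$ are at least 1, and either

&nbsp;&nbsp;(a) all its eigenvalues are at most $\kappa$, or

&nbsp;&nbsp;(b) all its diagonal entries are at most $L$.

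(4) For a constant $b\ge1$, we have $N\sum_{i\in U}w_{{\rm MP},i}^4\le b\,\sigma^4_{\rm MP}$.

The lower bound in assumption 3 fixes the unit of measurement. Case (3a) implies (3b) with $L=\kappa$. Case (3b) allows any number of latent factors of any strength, and it includes the equicorrelation model which Glombek (2014) regards as natural.

Assumption 4 is a diversification condition in the spirit of Green & Hollifield (1992). For $q=0$, it holds with a suitable $b$ whenever the numbers $Nw_{{\rm MP},i}$ have a bounded empirical fourth moment. In terms of the norm
$$\|y\|_*=\max\Big\{Q(y,y)^{1/2},\ \Big(N\sum_{i\in U}(\Sigma^{-1}y)_i^4\Big)^{1/4}\Big\},$$
it states that $\|\mathbf 1\|_*^4\le bQ^2$.

Throughout the paper,
$$r=\frac{1-p}{p},\qquad \theta=\frac{(\kappa-1)^2}{4\kappa},\qquad p_*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,$$
so that $p>p_*$ is equivalent to $r\theta<1$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. Let $\hat\mu$ be the sample mean and $W=\sum_s(R_s-\hat\mu)(R_s-\hat\mu)^t$. For $T\subset U$, a single subscript, as in $\Sigma_T$, $W_T$ or $y_T$, denotes restriction to $H\cup T$.

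### 2.2. Basic facts

For a function $f$ on the subsets of $U$, define
$$\mathcal Ef=\sum_{T\subset O}p^{-|T|}\Big(1-\frac1p\Big)^{|O|-|T|}f(T),\qquad f_S=\sum_{A\subset S}(-1)^{|S\setminus A|}f(U\setminus A).$$
The statistic $\mathcal Ef$ only uses observed submarkets. It is the inverse probability weighting which underlies the estimators of Goodman (1949), Horvitz & Thompson (1952) and Good & Toulmin (1956).

**Proposition 1.** *For every non-random $f$,*
$$\mathbb E(\mathcal Ef)=f(U),\qquad \mathbb E|\mathcal Ef-f(U)|^2=\sum_{S\ne\emptyset}r^{|S|}|f_S|^2 .$$

*Proof.* The variables $\zeta_i=1-p^{-1}1\{i\in O\}$ are independent with mean 0 and variance $r$. Since $f(U\setminus A)=\sum_{S\subset A}f_S$,
$$\mathcal Ef=\sum_{A\subset U}f(U\setminus A)\prod_{i\in A}\zeta_i\prod_{i\notin A}(1-\zeta_i)=\sum_Sf_S\prod_{i\in S}\zeta_i .$$
The products in the last sum are orthogonal. □

The difficulty is to control $f_S$, which is an alternating sum of $2^{|S|}$ terms. For quadratic forms of an inverse matrix, these sums obey an exact recursion.

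Let $\Gamma$ be a real or complex symmetric matrix indexed by $H\cup U$, with all $\Gamma_T$ invertible, and let $G=(\Gamma^{-1})_{UU}$. Write $G_A^-$ for the matrix $(G_{AA})^{-1}$ padded with zeros. Define
$$C_S=\sum_{A\subset S}(-1)^{|S\setminus A|}G_A^-,\qquad B_S=-G_{U\setminus S,S}(G_{SS})^{-1}.$$
For $j\in U$, let $\varphi_S^j$ be the restriction of $GC_Se_j$ to $S$. It depends only on $G_{SS}$, and it vanishes unless $j\in S$.

**Proposition 2.** *We have $\varphi^j_{\{i\}}=\delta_{ij}$. For $S\neq\emptyset$ and $i\in U\setminus S$,*
$$\varphi^j_{S\cup\{i\}}(i)=(B_S\varphi^j_S)(i).\tag{1}$$
*Consequently, for $k\ge1$,*
$$\sum_{|S|=k+1}|\varphi^j_S|^2=\sum_{|S|=k}|B_S\varphi^j_S|^2.\tag{2}$$
*If $f(T)=y_T^t\Gamma_T^{-1}y'_T$, $v=\Gamma^{-1}y$ and $v'=\Gamma^{-1}y'$, then for $|S|=k\ge1$,*
$$|f_S|^2\le\frac{k^2}{2}\,\|(G_{SS})^{-1}\|^2\sum_{j\in S}\big(|v_j|^4+|v'_j|^4\big)\,|\varphi_S^j|^2.\tag{3}$$

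*Proof.* The initial value is immediate. If $i\in A$, then $e_i^tGG_A^-=e_i^t$. Hence the terms with $i\in A$ cancel in $e_i^tGC_{S\cup\{i\}}$, and the remaining terms sum to $-e_i^tGC_S$. The vector $C_Se_j$ is supported on $S$ and equals $(G_{SS})^{-1}\varphi_S^j$ there. This proves (1). Summing the squares over all pairs $(S,i)$ gives (2).

By block inversion, $f(U\setminus A)=f(U)-\sum_{i,j\in A}v_i(G_A^-)_{ij}v'_j$. Thus $f_S=-\sum_{i,j\in S}v_i(C_S)_{ij}v'_j$. Now (3) follows from the Cauchy–Schwarz inequality, the bound $2|v_iv'_j|^2\le|v_i|^4+|v'_j|^4$ and the symmetry of $C_S$. □

For $\Gamma=\Sigma$, we have $G=M$. Then $B_S$ contains the regression coefficients which hedge the assets in $S$, and $X_S=(M_{SS})^{-1}$ is the covariance matrix of the hedged returns. Under assumption 3b, the diagonal entries of $X_S$ are at most $L$, so that $\|X_S\|\le L|S|$. Inserting this bound into (2) would produce a factor of order $k!$. The second part of the next result removes that factor.

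**Proposition 3.** *Let $\Gamma=\Sigma$.*

*(a) Under assumption 3a, $B_S^tB_S\preceq\theta I$ and $X_S\preceq\kappa I$.*

*(b) Under assumption 3b, $B_S^tB_S\preceq X_S$. Moreover, there are numbers $Z(S)\in[1,e^{|S|}]$ such that, for all $S\neq\emptyset$,*
$$X_S\preceq\frac{27L}{2}\,\operatorname{diag}\Big(\frac{Z(S)}{Z(S\setminus\{i\})}\Big)_{i\in S}.\tag{4}$$

*Proof.* See the Appendix. □

## 3. Inference for the whole market

### 3.1. Inference for the variance

We begin with the case in which the covariances of the observed assets are known.

**Theorem 4.** *Let $O$ be sampled as in assumption 1, let assumptions 3a and 4 hold, and let $p>p_*$. For $f(T)=\mathbf 1_T^t\Sigma_T^{-1}\mathbf 1_T$, the statistic $\mathcal Ef$ is unbiased for $1/\sigma^2_{\rm MP}$, and for every $N$,*
$$\mathbb Var\big(\sigma^2_{\rm MP}\,\mathcal Ef\big)\le\frac{b\kappa^2}{N}\,\frac{r(1+r\theta)}{(1-r\theta)^3}.$$

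*Proof.* By (2) and proposition 3(a), $\sum_{|S|=k}|\varphi_S^j|^2\le\theta^{k-1}$. Assumption 4 and (3) give $\sum_{|S|=k}f_S^2\le k^2\kappa^2\theta^{k-1}bQ^2/N$. It remains to apply proposition 1 and sum over $k$. □

If $\Sigma$ is unknown, we extrapolate the usual bias-corrected estimators of all observed submarkets:
$$\widehat Q(y,y')=\sum_{T\subset O}p^{-|T|}\Big(1-\frac1p\Big)^{|O|-|T|}\,(n-q-|T|-1)\;y_T^tW_T^{-1}y'_T .\tag{5}$$
This estimator does not depend on $\kappa$, $L$ or $b$. It requires one of the following conditions:
$$\frac{p}{1-p}>\frac{(\kappa-1)^2}{4\kappa}+\frac{\kappa\gamma}{1-\gamma}\quad\text{under (3a)},\qquad\quad \frac p{1-p}>\frac{37L}{1-\gamma}\quad\text{under (3b)}.\tag{6}$$

**Theorem 5.** *Under assumption 1, $\widehat Q(y,y')$ is unbiased for $Q(y,y')$ if $n>N+q+1$. Suppose in addition that assumptions 2 and 3 and condition (6) hold. Then there are events $\mathcal G$ depending only on $W$, with $\mathbb P(\mathcal G)\to1$ uniformly in $\Sigma$, such that for large $N$ and all non-random $y,y'$,*
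$$\mathbb E\Big[1_{\mathcal G}\big(\widehat Q(y,y')-Q(y,y')\big)^2\Big]\le\frac CN\,\|y\|_*^2\,\|y'\|_*^2 .$$
*The constant $C$ depends only on $p$, $\gamma$ and $\kappa$ or $L$.*

*Proof.* See the Appendix. □

Put $\widehat Q=\widehat Q(\mathbf 1,\mathbf 1)$ and $\hat\sigma^2_{\rm MP}=1/\widehat Q$. Estimators involving $\widehat Q$ may be defined arbitrarily if $\widehat Q\le0$.

**Corollary 6.** *Under assumptions 1–4 and condition (6), uniformly in $\Sigma$,*
$$\hat\sigma^2_{\rm MP}/\sigma^2_{\rm MP}-1=O_P(N^{-1/2}).$$
*The interval with end points $\hat\sigma^2_{\rm MP}\big(1\pm\sqrt{Cb/(\alpha N)}\big)$ has asymptotic coverage at least $1-\alpha$.*

*Proof.* Apply Chebyshev's inequality to theorem 5, using $\|\mathbf 1\|_*^4\le bQ^2$. □

### 3.2. Sharpness of the threshold

For every $p>p_*$, the first condition in (6) holds on an explicit interval $0\le\gamma<\gamma_0$. The next theorem shows that no estimator reaches the rate of corollary 6 if $p<p_*$.

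**Theorem 7.** *Let $\kappa>1$, $b\ge4\kappa^2$ and $p<p_*$. There is a $\delta>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_\Sigma\ \mathbb P\Big(\big|\tilde\sigma^2/\sigma^2_{\rm MP}-1\big|>N^{-1/2+\delta}\Big)\ge\frac12 .$$
*The supremum is over all $\Sigma$ satisfying assumptions 3a and 4. The infimum is over all estimators based on the data of assumption 1, for arbitrary $n$, even if they are also given the exact matrix $\Sigma_O$.*

*Proof.* See the Appendix. □

Taking $\kappa=L$ shows that, under assumption 3b with $b\ge4L^2$, the rate $N^{-1/2}$ is unattainable if $p/(1-p)<(L-1)^2/(4L)$. For fixed $\gamma$ and $L\ge2$, the second condition in (6) therefore has the correct order in $L$.

We next quantify the loss below the threshold. Let $q=0$, and let $\mathcal D_N$ be the set of all $\Sigma$ which satisfy assumption 3a and
$$\max_i|(h(\Sigma)\mathbf 1)_i|\le\log N\cdot\max_{[1,\kappa]}|h|\qquad\text{for every continuous real }h.$$
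Let $\mathcal R_N$ be the minimax value over $\mathcal D_N$ of $\mathbb E|\tilde\sigma^2/\sigma^2_{\rm MP}-1|$ when $O$ and $\Sigma_O$ are observed. For $t>1$, put
$$\beta(t)=\frac{\operatorname{arcosh}\big((\kappa+1)/(\kappa-1)\big)}{2\operatorname{arcosh}\sqrt t}.$$

**Theorem 8.** *Let $\kappa>1$. If $p\le p_*$, then $\mathcal R_N\le N^{-\beta(1/p)+o(1)}$. If $1/p-1>1/p_*$, then also $\mathcal R_N\ge N^{-\beta(1/p-1)-o(1)}$.*

*Proof.* See the Appendix. □

Note that $\beta(1/p_*)=1/2$, so the upper bound joins the parametric rate continuously.

### 3.3. Inference for the weights, the mean and the Sharpe ratios

Define
$$\hat\mu_{\rm MP}=\frac{\widehat Q(\mathbf 1,\hat\mu)}{\widehat Q},\qquad \widehat{SR}_{\rm MP}=\frac{\widehat Q(\mathbf 1,\hat\mu)}{\widehat Q^{1/2}},\qquad \widehat{SR}{}^2_{\rm TP}=\widehat Q(\hat\mu,\hat\mu)-\frac{N+q}{n+1}.$$
These statistics use only the observed entries of $\hat\mu$.

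**Theorem 9.** *Let assumptions 1–4 and condition (6) hold. Then the following bounds hold uniformly.*

*(a) For non-random $y$, $\ \widehat Q(\mathbf 1,y)/\widehat Q-y^tw_{\rm MP}=O_P(\sigma_{\rm MP}\|y\|_*N^{-1/2})$.*

*(b) If $\|\mu\|_*\le b$, then $(\hat\mu_{\rm MP}-\mu_{\rm MP})/\sigma_{\rm MP}$, $\widehat{SR}_{\rm MP}-SR_{\rm MP}$ and $\widehat{SR}{}^2_{\rm TP}-SR^2_{\rm TP}$ are $O_P(N^{-1/2})$.*

*In the setting of theorem 7, on the other hand, the lower bound $N^{-1/2+\delta}$ also holds for the absolute errors in $SR_{\rm MP}$ and $SR^2_{\rm TP}$ over $\|\mu\|_*\le b$.*

*Proof.* Part (a) follows from theorem 5 and corollary 6.

For (b), recall that $\hat\mu$ is independent of $(W,O)$ and has covariance matrix $\Sigma/(n+1)$. Since $M_{ii}\le1$, we have $\mathbb E\|\hat\mu-\mu\|_*^4=O(N^2/n^2)$. Theorem 5 can therefore be applied conditionally on $\hat\mu$, with $\|\hat\mu\|_*=O_P(1)$. Further, $Q(\mathbf 1,\hat\mu)/\sqrt Q$ and $Q(\hat\mu,\hat\mu)-(N+q)/(n+1)$ have means $SR_{\rm MP}$ and $SR^2_{\rm TP}$, and their variances are $O(1/n)$. Together with corollary 6, this proves (b).

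For the last assertion, take $\mu=N^{-1/2}\mathbf 1$ in the proof of theorem 7. Then $SR^2_{\rm MP}=SR^2_{\rm TP}=Q/N$, and $\|\mu\|_*^4\le4$ with probability tending to one. □

## 4. Numerical illustration

The thresholds for $\kappa=2$, $4$ and $9$ are $p_*=1/9$, $0.36$ and $0.64$. Half of the market lies above the threshold exactly if $\kappa<3+2\sqrt2\approx5.83$.

For $\kappa=4$, condition (6) holds for $p=1/2$ if $\gamma\le0.09$, and for $p=3/4$ if $\gamma\le0.37$.

For $\kappa=9$ and $p=0.1$, theorem 8 places the minimax exponent between $0.190$ and $0.197$.

## 5. Conclusion

Under normality and diversification, the parameters of the MP of a whole market can be estimated at the rate $N^{-1/2}$ although a fixed fraction of its assets is never observed. For condition number $\kappa$ and sufficiently many periods, the critical sampling fraction is $((\kappa-1)/(\kappa+1))^2$. Without a bound on the largest eigenvalue, the admissible missing fraction is of order $1/L$.

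Several questions are not settled here. We do not claim that the dependence of (6) on $\gamma$ is optimal, and the two exponents in theorem 8 do not coincide. The confidence intervals are conservative, because no limit distribution is derived. Finally, (5) is a sum of $2^{|O|}$ terms, and we do not give a fast algorithm for it.

## References

Ameli, S., van der Heide, C., Hodgkinson, L. & Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.

Andrews, G. E., Askey, R. & Roy, R. (1999). *Special functions*, Cambridge University Press, Cambridge.

Bodnar, T., Dmytriv, S., Parolya, N. & Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Trans. Signal Process.* **67**, 4479–4493.

Bodnar, T., Parolya, N. & Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. *European J. Oper. Res.* **266**, 371–390.

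Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Glombek, K. (2014). Statistical inference for high-dimensional global minimum variance portfolios. *Scand. J. Stat.* **41**, 845–865.

Good, I. J. & Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Ann. Math. Statist.* **20**, 572–579.

Green, R. C. & Hollifield, B. (1992). When will mean-variance efficient portfolios be well diversified? *J. Finance* **47**, 1785–1809.

Hong, S., Li, W. & Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Horvitz, D. G. & Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47**, 663–685.

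Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Muirhead, R. J. (1982). *Aspects of multivariate statistical theory*, Wiley, New York.

Onatski, A., Moreira, M. J. & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Orlitsky, A., Suresh, A. T. & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283–13288.

Polyanskiy, Y. & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Roll, R. (1977). A critique of the asset pricing theory's tests. Part I. *J. Financial Economics* **4**, 129–176.

Solow, A. R. & Polasky, S. (1994). Measuring biological diversity. *Environ. Ecol. Stat.* **1**, 95–103.

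## Appendix A: Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $N$, $\Sigma$, $S$ or $k$.

### A1. Proof of proposition 3

Part (a) is a form of Wielandt's inequality. The $S\times S$ block of $(I-M)(M-I/\kappa)\succeq0$ gives
$$M_{S,U\setminus S}M_{U\setminus S,S}\preceq(I-M_{SS})(M_{SS}-I/\kappa).$$
Multiplying by $X_S$ on both sides yields $B_S^tB_S\preceq(X_S-I)(I-X_S/\kappa)\preceq\theta I$. The bound $X_S\preceq\kappa I$ follows from $M\succeq I/\kappa$. In the same way, $M^2\preceq M$ gives $B_S^tB_S\preceq X_S-I$ in case (b).

To prove (4), we use a bounded subharmonic function on $\mathbb R^4$:
$$u(x)=\frac{|x|^2}{8L+|x|^2}\in[0,1),\qquad \Delta u(x)=\frac1L\Big(1+\frac{|x|^2}{8L}\Big)^{-3}.$$
Let $g=(g_i)_{i\in S}$, with $g_i\in\mathbb R^4$, consist of four independent centred normal vectors with covariance matrix $X_S$. Define
$$Z(S)=\mathbb E\exp\sum_{i\in S}u(g_i)\in[1,e^{|S|}].$$

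Let $\widetilde{\mathbb E}$ refer to the density proportional to $e^{-V}$, where
$$V(g)=\frac12\sum_{i,j\in S}M_{ij}\,g_i^tg_j-\sum_{i\in S}u(g_i).$$
Integration by parts gives $\widetilde{\mathbb E}\nabla^2V=\widetilde{\mathbb E}(\nabla V\nabla V^t)\succeq0$. We add the four diagonal blocks belonging to the four coordinates and obtain
$$4M_{SS}\succeq\operatorname{diag}\big(\widetilde{\mathbb E}\Delta u(g_i)\big)_{i\in S}.\tag{7}$$

Fix $i\in S$, and write $g_j=g_j'+c_jg_i$ for $j\neq i$, with $g'$ independent of $g_i$. The coordinates of $g'$ have covariance matrix $X_{S\setminus\{i\}}$. Given $g'$ and $|g_i|$, the vector $g_i$ is uniform on a sphere. Jensen's inequality and the sub-mean value property of $u$ give
$$\mathbb E\Big[\exp\sum_{j\ne i}u(g_j)\ \Big|\ g',|g_i|\Big]\ge\exp\sum_{j\neq i}u(g'_j).$$
Since $u\ge0$ and $\Delta u$ is radial, it follows that
$$Z(S)\,\widetilde{\mathbb E}\Delta u(g_i)\ge Z(S\setminus\{i\})\,\mathbb E\Delta u(g_i)\ge\frac{8}{27L}\,Z(S\setminus\{i\}).$$
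The last step uses Jensen's inequality and $\mathbb E|g_i|^2\le4L$. Inserting this into (7) and inverting proves (4). □

### A2. Proof of theorem 5

Put $\nu=n-N-q$, so that $\nu\ge cn\ge cN$ for large $N$. In case (3a), put $L=\kappa$. For $S\subset U$, let $S^c=(H\cup U)\setminus S$. We write $y[S]$ for the restriction of a vector to $S$ alone.

We use the following facts (Muirhead (1982), section 3.2).

- We have $\mathbb EW_T^{-1}=\Sigma_T^{-1}/(n-q-|T|-1)$. For $a\neq0$, the ratio $a^t\Sigma^{-1}a/a^tW^{-1}a$ has the law $\chi^2_{\nu+1}$.
- The block $(W^{-1})_{SS}$ is independent of the pair consisting of $W_{S^cS^c}$ and $\hat\beta_S=W_{S^cS^c}^{-1}W_{S^cS}$.
- Given $W_{S^cS^c}$, the matrix $\hat\beta_S$ is normal with mean $\beta_S=\Sigma_{S^cS^c}^{-1}\Sigma_{S^cS}$, and $a^t\hat\beta_Sx$ has variance $(a^tW_{S^cS^c}^{-1}a)(x^tX_Sx)$.

The first fact and proposition 1 give the unbiasedness.

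We apply proposition 2 to $\Gamma=W$, and denote the resulting objects by $\widehat M$, $\widehat B_S$ and $\hat\varphi^j_S$. The matrices $\widehat B_S$ and $B_S$ consist of the rows of $\hat\beta_S$ and $\beta_S$ indexed by $U\setminus S$.

*Step 1: growth of the recursion.* The vector $\hat\varphi_S^j$ is a function of $\widehat M_{SS}$, so it is independent of $\widehat B_S$. For $i\in U\setminus S$, we have $(\Sigma_{S^cS^c}^{-1})_{ii}\le M_{ii}\le1$. Hence, for $S\ne\emptyset$,
$$\mathbb E|\widehat B_S\hat\varphi^j_S|^2\le\mathbb E\Big[(\hat\varphi_S^j)^t\Big(B_S^tB_S+\frac N\nu X_S\Big)\hat\varphi^j_S\Big].\tag{8}$$
Let $a_k=\sum_{|S|=k}\mathbb E|\hat\varphi_S^j|^2$. In case (3a), equations (2) and (8) give $a_k\le(\theta+\kappa N/\nu)^{k-1}$.

In case (3b), put
$$t_k=\sum_{|S|=k}\sum_{i\in S}\frac{\mathbb E\,\hat\varphi^j_S(i)^2}{Z(S\setminus\{i\})},$$
so that $t_1=1$. By (1), (8) and proposition 3(b),
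$$t_{k+1}=\sum_{|S|=k}\frac{\mathbb E|\widehat B_S\hat\varphi_S^j|^2}{Z(S)}\le\frac{27L}2\Big(1+\frac N\nu\Big)t_k .$$
Moreover, $a_k\le e^{k-1}t_k$ and $27e/2<37$.

Since $N/\nu\to\gamma/(1-\gamma)$, condition (6) provides in both cases a constant $\lambda\in(0,1/r)$ such that, for large $N$,
$$a_k\le\lambda^{k-1}\qquad\text{for all }k\text{ and }j.\tag{9}$$

*Step 2: the event $\mathcal G$.* Let $\mathcal G_S$ be the event that $|\nu\widehat M_{ij}-M_{ij}|\le N^{-1/4}$ for all $i,j\in S$. Define
$$\mathcal G=\mathcal G_U\cap\big\{\max_i(\widehat M^{-1})_{ii}\le2Ln\big\}.$$
We apply the $\chi^2$ law above to the vectors $e_i\pm e_j$, and we use $(\widehat M^{-1})_{ii}\sim(M^{-1})_{ii}\chi^2_{n-q}$. This gives $\mathbb P(\mathcal G^c)\le CN^2e^{-c\sqrt N}$. On $\mathcal G$, we have $\|(\widehat M_{SS})^{-1}\|\le2Ln|S|$.

*Step 3: fourth moments.* By scaling, assume that $\|y\|_*=\|y'\|_*=\sqrt N$. Let $v=\Sigma^{-1}y$ and $\hat v=W^{-1}y$. Then $\sum_{i\in U}v_i^4\le N$, and
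$$\mathbb E\big(y[S^c]^tW_{S^cS^c}^{-1}y[S^c]\big)^2\le\mathbb E(y^tW^{-1}y)^2\le C.\tag{10}$$
Block inversion gives $\hat v[S]=\widehat M_{SS}(y[S]-\hat\beta_S^ty[S^c])$, and likewise for $v$. Thus, for $j\in S$,
$$\nu\hat v_j=v_j+(\nu\widehat M-M)_{jS}X_S\,v[S]-\nu\widehat M_{jS}(\hat\beta_S-\beta_S)^ty[S^c].$$
Let $|S|=k$ and suppose that $\mathcal G_S$ occurs. The second term is at most $Lk^2$ in absolute value. Given $\widehat M_{SS}$ and $W_{S^cS^c}$, the third term is centred normal with variance at most $4Lk^2\,y[S^c]^tW_{S^cS^c}^{-1}y[S^c]$. By independence and (10),
$$\mathbb E\big[(\nu\hat v_j)^4\mid\widehat M_{SS}\big]\le C(v_j^4+k^8)\quad\text{on }\mathcal G_S.\tag{11}$$
The same holds for $y'$.

*Step 4: summation.* Let $g(T)=y_T^tW_T^{-1}y_T'$ and $F_k=\mathbb E\big[1_{\mathcal G}\sum_{|S|=k}g_S^2\big]$. By (10), $F_0\le C$. Both $\mathcal G_S$ and $\hat\varphi_S^j$ are determined by $\widehat M_{SS}$, and $\mathcal G\subset\mathcal G_S$. Hence (3), (9) and (11) give
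$$F_k\le Cn^{-2}Nk^{12}\lambda^{k-1},\qquad k\ge1.$$

The estimator (5) is $\mathcal Ef$ for $f(U\setminus A)=(\nu-1+|A|)\,g(U\setminus A)$. The coefficients of this function are
$$f_S=(\nu-1+|S|)\,g_S+\sum_{i\in S}g_{S\setminus\{i\}}.$$
Proposition 1, applied conditionally on $W$, yields
$$\mathbb E\big[1_{\mathcal G}(\mathcal Ef-f(U))^2\big]\le\sum_{k\ge1}r^k\big(2n^2F_k+2kNF_{k-1}\big)\le CN,$$
because $r\lambda<1$. Finally, the $\chi^2$ law and polarization give $\mathbb E(f(U)-Q(y,y'))^2\le CN^2/\nu\le CN$. □

### A3. Proof of theorem 7

We hide one eigenvalue in each of many small blocks and perturb its distribution by an orthogonal polynomial. Perturbations of this kind are standard (Cai & Low (2011)), and the hidden eigenvalue plays the role of a subcritical spike (Onatski *et al.* (2013)).

Let $\Pi$ be a uniformly distributed orthogonal projection of rank $\ell$ in $\mathbb R^D$, where $1\le\ell<D$. Then $x=\Pi_{DD}$ has the beta law with parameters $\ell/2$ and $(D-\ell)/2$. Let $s_0,s_1,\ldots$ be the orthonormal polynomials of this law, with positive leading coefficients. We write $(a)_k$ for the rising factorial. The classical formulas used below are in Andrews *et al.* (1999), chapters 2, 6 and 9.

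**Lemma 10.** *If $A\subset\{1,\ldots,D-1\}$ has $d$ elements, then*
$$\mathbb E\big(\mathbb E[s_k(x)\mid\Pi_{AA}]\big)^2\le\lambda_k(d):=\frac{(1/2)_k\,(d/2)_k}{((D-d)/2)_k\,((D-1)/2)_k}\le1 .$$
*Moreover, $\max_{[0,1]}s_k^2\le2^{D+2k}$.*

*Proof.* Fix $\Pi$. On the unit sphere, averaging a polynomial of degree less than $2k$ over the stabilizer of $\Pi$ gives a polynomial of degree less than $k$ in $e^t\Pi e$. Hence $e\mapsto s_k(e^t\Pi e)$ is orthogonal to all such polynomials. It is therefore a spherical harmonic of degree $2k$ and norm one. Its square is bounded by the dimension of the space of these harmonics, which is at most $2^{D+2k}$.

By Schur's lemma and the addition theorem, for unit vectors $e,e'$,
$$\mathbb E\big[s_k(e^t\Pi e)\,s_k(e'^t\Pi e')\big]={}_2F_1\Big(-k,\,k+\frac D2-1;\,\frac{D-1}2;\,1-(e^te')^2\Big).$$
The right-hand side is the Gegenbauer polynomial of degree $2k$, normalized to equal one at $e=e'$.

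The law of $(\Pi_{AA},e^t\Pi e)$ is the same for all unit vectors $e$ which vanish on $A$. In the conditional expectation we may thus replace $s_k(x)$ by the average $\bar s$ of $s_k(e^t\Pi e)$ over these vectors. For independent uniform $e,e'$ of this kind, the $j$-th moment of $1-(e^te')^2$ is $((D-d-1)/2)_j/((D-d)/2)_j$. Consequently,
$$\mathbb E\bar s^2={}_3F_2\Big(-k,\,k+\frac D2-1,\,\frac{D-d-1}2;\ \frac{D-1}2,\,\frac{D-d}2;\ 1\Big)=\lambda_k(d)$$
by the Pfaff–Saalschütz formula. Jensen's inequality proves the first bound. Finally, $\lambda_k(d)$ increases in $d$, and $\lambda_k(D-1)=1$. □

*The market.* Let $m=D-1$, and let $\Pi'$ be the upper left $m\times m$ block of $\Pi$. We take $J=\lfloor N/m\rfloor$ independent diagonal blocks of the form
$$\Sigma_0=I+(\kappa-1)\Pi'.$$
All other assets, including the benchmarks, are uncorrelated and have unit variance. Assumption 3a holds.

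One eigenvalue of $\Pi'$ is $1-x$, and the others are zeros and ones with fixed multiplicities. Our priors change only the law of $x$, so that $\Pi'$ remains orthogonally invariant given $x$. With $z=\kappa/(\kappa-1)$, it follows that
$$\mathbb E[\mathbf 1^t\Sigma_0^{-1}\mathbf 1\mid x]=\operatorname{tr}\Sigma_0^{-1}=\text{const}+\frac{1}{(\kappa-1)(z-x)}.\tag{12}$$
Under every such prior, $N/\kappa\le Q\le N+q$ and $\mathbb Var(Q)\le Nm$.

Let $v=\Sigma_0^{-1}\mathbf 1$, so that $|v|^2\le m$. Write $v=a\mathbf 1+v^\perp$. Given $a$ and $s^2=|v^\perp|^2/m$, the vector $v^\perp$ is uniform on a sphere in $\mathbf 1^\perp$. The conditional fourth moment of $v_i$ is therefore at most $a^4+6a^2s^2+3s^4\le3$.

We take $D=\lfloor(\log N)/4\rfloor$. By Chebyshev's inequality over the blocks, $\sum_{i\in U}(\Sigma^{-1}\mathbf 1)_i^4\le4N$ with probability tending to one. This implies assumption 4, because $b\ge4\kappa^2$.

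*The signal.* Put $x_0=\kappa/(\kappa+1)$, for which $x_0(1-x_0)/(z-x_0)^2=\theta$. Let $\ell=\lfloor x_0D\rfloor$ and $k=\lfloor\varepsilon D\rfloor$, with a small constant $\varepsilon>0$. Rodrigues' formula and $k$ integrations by parts give
$$c_k:=\mathbb E\frac{s_k(x)}{z-x}=h_k\,\mathbb E(z-x^*)^{-k-1},\qquad h_k^2=\frac{k!\,(\ell/2)_k\,((D-\ell)/2)_k}{(D/2)_{2k}\,(D/2+k-1)_k}.$$
Here $x^*$ has the beta law with both parameters increased by $k$, so that $\mathbb Ex^*=x_0+O(\varepsilon)$. By Jensen's inequality, for large $N$,
$$c_k^2\ge k!\,(2/D)^k\,\theta^k\,e^{-C\varepsilon k},\tag{13}$$
where $C$ does not depend on $\varepsilon$.

*The information.* Fix $p'\in(p,p_*)$, and put $\theta'=p'/(1-p')<\theta$. For $d\le p'D$,
$$\lambda_k(d)\le\Lambda:=k!\,(2/D)^k\,\theta'^k\,e^{C\varepsilon k}.$$
We have $\Lambda\ge(\varepsilon\theta'/2)^k\ge e^{-(p'-p)^2D}$ if $\varepsilon$ is small and $N$ is large. The number $d$ of sampled assets in a block is binomial, and Hoeffding's inequality gives $\mathbb P(d>p'D)\le\Lambda$. Thus
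$$\mathbb E\lambda_k(d)\le2\Lambda.$$
By (13), we can fix $\varepsilon$ so small that, in addition, $c_k^2/\Lambda\ge N^{6\delta}$ for some $\delta>0$ and all large $N$.

*The two priors.* Under the first prior, $x$ has its beta law. Under the second, its density is multiplied by $1+\eta s_k(x)$, where $\eta^2=1/(J\Lambda\log N)$. This is a density for large $N$, since
$$\eta^2\max s_k^2\le(4e)^D/J\to0 .$$
By lemma 10, the $\chi^2$ divergence between the two laws of $(O,\Sigma_O)$ is at most $(1+2\eta^2\Lambda)^J-1\to0$. We use the same $\mu$ under both priors, so the observed returns carry no further information.

By (12), the prior means of $Q$ differ by
$$\frac{J\eta c_k}{\kappa-1}\ge N^{1/2+2\delta}$$
for large $N$, whereas its standard deviations are at most $\sqrt{Nm}$. An estimator with relative error at most $N^{-1/2+\delta}$ would therefore identify the prior, apart from an event of vanishing probability. The sum of the two error probabilities of any test is at least $1-o(1)$. This proves the theorem. □

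### A4. Proof of theorem 8

Put $z_0=(\kappa+1)/(\kappa-1)=\cosh u_0$, and let $T_k$ be the Chebyshev polynomials.

*Upper bound.* We combine a polynomial approximation of the inverse with a contour integral, as in Kong & Valiant (2018) and Lu (2026). Write $\Sigma=\frac{\kappa-1}2(z_0I-K)$, where $\|K\|\le1$. Choose $u$ with $\cosh^2u>1/p$. Then $u>u_0$ and $\sinh^2u>r$.

For $z=\cosh(u+i\phi)$ and $x\in[-1,1]$,
$$|z-x|^2=(\cos\phi-x\cosh u)^2+(1-x^2)\sinh^2u.\tag{14}$$
We apply proposition 2 to $\Gamma=zI-K$. In this case,
$$B_S=-(zI-K_{S^cS^c})^{-1}K_{S^cS},\qquad K_{S^cS}K_{SS^c}\preceq I-K_{S^cS^c}^2,$$
so that (14) gives $\|B_S\|^2\le1/\sinh^2u$. The Schur complements $(G_{SS})^{-1}$ are bounded by a constant depending only on $u$. On $\mathcal D_N$, the entries of $\Gamma^{-1}\mathbf 1$ are $O(\log N)$. Propositions 1 and 2 show that $f^z(T)=\mathbf 1_T^t(zI-K_T)^{-1}\mathbf 1_T$ satisfies
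$$\mathbb E|\mathcal Ef^z-f^z(U)|^2\le CN\log^4N$$
uniformly in $\phi$.

Now define
$$h(x)=\frac{1-T_k(x)/T_k(z_0)}{z_0-x},\qquad f(T)=\frac2{\kappa-1}\,\mathbf 1_T^th(K_T)\mathbf 1_T.$$
The relative bias of $\mathcal Ef$ as an estimator of $Q$ is at most $2e^{-ku_0}$. On the ellipse traced by $z$, we have $|h|\le Ce^{k(u-u_0)}$. By Cauchy's formula and Minkowski's inequality, the standard deviation of $\mathcal Ef$ is at most $Ce^{k(u-u_0)}\sqrt N\log^2N$.

Take $k=\lceil(\log N)/(2u)\rceil$, truncate $\mathcal Ef$ to $[N/\kappa,N]$ and invert it. The resulting risk is $O(N^{-u_0/(2u)}\log^2N)$. Letting $\cosh^2u\downarrow1/p$ proves the upper bound.

*Lower bound.* Choose $u>u_0$ with $\cosh^2u<1/p-1$, and take $k$ as above. We use the blocks of section A3 with $D=2\lfloor(\log^2N)/2\rfloor$ and $\ell=D/2$. The resulting matrices belong to $\mathcal D_N$, since $\sqrt m\le\log N$.

Regard $s_j$ as a polynomial in $t=2x-1$. It is then the Gegenbauer polynomial of the sphere in $\mathbb R^{D/2+1}$. Its Chebyshev coefficients are non-negative, and
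$$\max_{[-1,1]}s_j^2=s_j(1)^2\le2(D/2)_j/j!.$$
Since $(1/2)_j(D/2)_j\le j!\,((D-1)/2)_j$, we obtain
$$\lambda_j(d)\,s_j(1)^2\le2\,\frac{(d/2)_j}{((D-d)/2)_j}.\tag{15}$$
Let $\omega$ be a coordinate of a uniform unit vector in $\mathbb R^{D/2}$. Laplace's formula and the bound $\mathbb Ee^{a\omega}\le e^{a^2/D}$ give
$$s_j(\cosh u)=s_j(1)\,\mathbb E(\cosh u+\omega\sinh u)^j\le s_j(1)(\cosh u)^je^{j^2/D}.$$
Let $\pi$ be the arcsine law on $[-1,1]$. The non-negativity of the Chebyshev coefficients implies
$$0\le\int s_jT_k\,d\pi\le s_j(1)\min\big\{1,\ e^{-ku}(\cosh u)^je^{j^2/D}\big\}.\tag{16}$$

Fix $\varepsilon\in(0,1-p)$ so small that $\varrho=(p+3\varepsilon)/(1-p-\varepsilon)$ satisfies $\sqrt\varrho\,e^\varepsilon\cosh u<1$. With probability tending to one, every block has $d\le(p+\varepsilon)D$ sampled assets. We condition on such a sample.

The ratio in (15) is at most $\varrho^j$ for $j\le\varepsilon D$. For larger $j$, it is at most $\varrho^{\lfloor\varepsilon D\rfloor}(2D/j)^4$, because $(D-d)/2\ge d/2+4$ for large $N$. Since $D/k\to\infty$, inequalities (15) and (16) yield
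$$\sum_j\sqrt{\lambda_j(d)}\,s_j(1)<\infty,\qquad\sum_j\sqrt{\lambda_j(d)}\int s_jT_k\,d\pi\le Ce^{-ku}.\tag{17}$$

As priors for $t$, take the equal mixtures of its original law with $(1+T_k)\pi$ and with $(1-T_k)\pi$. Let $\mathbb P_\pm$ be the resulting laws of the observed submatrix of one block, and let $\mathbb P_0$ be its original law.

Suppose that $\psi$ is a bounded function of this submatrix with $\int\psi^2d\mathbb P_0\le1$. By lemma 10, the coefficient of $s_j$ in $\mathbb E(\psi\mid t)$ is at most $\sqrt{\lambda_j(d)}$ in absolute value. By (17), the expansion converges uniformly, and
$$\Big|\int\psi\,d(\mathbb P_+-\mathbb P_-)\Big|=\Big|\int\mathbb E(\psi\mid t)\,T_k(t)\,d\pi(t)\Big|\le Ce^{-ku}.$$
As $\mathbb P_-\ge\mathbb P_0/2$, the $\chi^2$ divergence of $\mathbb P_+$ from $\mathbb P_-$ is at most $Ce^{-2ku}\le C/N$. There are $J=o(N)$ blocks, so the total divergence tends to zero.

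Finally, $z-x=(z_0-t)/2$ in (12), and
$$\int\frac{T_k(t)}{z_0-t}\,d\pi(t)=\frac{e^{-ku_0}}{\sinh u_0}.$$
The prior means of $Q$ thus differ by at least $cN^{1-u_0/(2u)}/\log^2N$. This is of larger order than the standard deviation bound $\sqrt{Nm}$, because $u>u_0$. The testing argument of section A3 gives $\mathcal R_N\ge cN^{-u_0/(2u)}/\log^2N$. Letting $\cosh^2u\uparrow1/p-1$ completes the proof. □
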